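# Observed versus Expected Fisher Information in Gaussian Variance-Component Models: Design-Free Coverage Bounds and a Second-Order Ordering

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the true coverage of Wald regions in Gaussian models whose covariance is a known positive semidefinite matrix plus a combination of $p$ such matrices with unknown positive coefficients. An unknown linear mean is removed by using the restricted likelihood. Let $m$ be the smallest eigenvalue of the Fisher information for the logarithms of the coefficients. With no further condition on the design or the dependence, we prove that the global likelihood maximizer concentrates once $m$ is large compared with $p\log(2p)$. For fixed $p$, Wald intervals and ellipsoids based on either the observed or the expected information have coverage error $O(1/m)$, and no estimator is locally uniformly consistent in relative error unless $m\to\infty$. Up to $O(m^{-3/2})$, the observed information gives higher coverage by an explicit amount, which is nonnegative at every level of at least 50%. With one coefficient and a level of at least 68.3%, both intervals undercover to second order, and the observed information is at least as accurate to that order.

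**Index Terms.** MLE, REML, observed FIM, expected FIM, variance components, state-space models, coverage probability

## I. Introduction

A maximum likelihood estimate (MLE) is usually reported with a Wald region, which rests on the approximation

$$G(\hat\theta)^{1/2}(\hat\theta-\theta^*)\approx N(0,I).$$

Here $G$ is either the observed Fisher information matrix (FIM) $H$ or the expected FIM $F$. A user needs to know when this region can be trusted and how the choice of $G$ affects its coverage. We answer both questions for Gaussian variance-component models with positive true components. The class contains mixed models with independent random effects, signal-plus-noise models, and linear state-space models with unknown noise variances.

Everything is governed by one number $m$. Up to a factor depending on the number $p$ of components, $m^{-1/2}$ is the largest relative standard error.

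1. If $m\ge24p$, the global MLE exists almost surely and obeys a tail bound involving only $p$ and $m$ (Theorem 1). For fixed $p$, it is locally uniformly consistent in relative error whenever any estimator is (Corollary 1).
2. Both Wald regions, for any component, subvector or set of linear combinations, have coverage error at most $C/m$. The constant depends only on $p$ and the critical value (Theorem 2).
3. Up to $O(m^{-3/2})$, the coverage with $H$ minus the coverage with $F$ is a sum of three curvature terms. All three are nonnegative at levels of at least 50% (Theorem 2). For $p=1$ we also compute each coverage separately (Theorem 3).

We now review earlier work. Efron and Hinkley [2] favor $H$ for estimating a conditional variance, and Lindsay and Li [3] favor it for estimating the realized squared error. Cao [4] favors $F$ for estimating the unconditional covariance. S. Jiang [1], our starting point, favors $F$ by the mean squared error of an approximate confidence level. That level treats the variance estimate as independent of $\hat\theta$, so it is not the coverage probability. The theory in [1] assumes independent observations and information proportional to the sample size. Its state-space example and its four-dimensional signal-plus-noise example fall outside those assumptions, and ellipsoids are left open. Our results cover the variance parameters in both examples, using the restricted likelihood in the second.

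For variance components, Miller [5] and J. Jiang [6] obtain a consistent, asymptotically normal root of the likelihood equations. The closest result on global maximizers is J. Jiang's [7]. It allows non-Gaussian data, but for unbalanced designs it restricts the maximization to a sieve. Theorem 1 removes the sieve in the Gaussian case and is nonasymptotic. Dicker and Erdogdu [8] give finite-sample bounds for two components. Ekvall and Bottai [9] and Shedden and Ekvall [10] obtain uniform results for score regions, including boundary points, which we exclude.

Second-order expansions for fixed regular models are classical [11]–[14], and our curvature terms are those of Efron [11] and Amari [12]. The contribution here is uniformity over all designs, for the global maximizer, together with the sign of the coverage difference. We use two established techniques: covering Hellinger shells [15], and Gaussian integration by parts for distributional expansions [16], [17]. The main new step is a covering bound, independent of the sample size, that remains valid near singular covariance matrices.

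## II. Mathematical Modeling

### A. Problem Description

We observe $y\in\mathbb R^n$ with

$$y\sim N(0,\Sigma(\theta^*)),\qquad \Sigma(\theta)=V_0+\sum_{j=1}^p\theta_jV_j,\qquad \theta\in\Theta=[0,\infty)^p. \tag{1}$$

If the data have an unknown mean $X\beta$, we first project them onto the orthogonal complement of the columns of $X$. The projected data again satisfy (1), and their likelihood is the restricted (REML) likelihood.

The log-likelihood is

$$\ell(\theta)=-\tfrac12\log\det\Sigma(\theta)-\tfrac12y^T\Sigma(\theta)^{-1}y,$$

with $\ell=-\infty$ where $\Sigma(\theta)$ is singular. Let $\hat\theta$ be any measurable global maximizer over $\Theta$. The two FIMs are

$$H(\theta)=-\nabla^2\ell(\theta),\qquad F_{jl}(\theta)=\tfrac12\operatorname{tr}(\Sigma^{-1}V_j\Sigma^{-1}V_l).$$

Write $F=F(\theta^*)$ and define

$$m=\lambda_{\min}\big(\operatorname{diag}(\theta^*)\,F\,\operatorname{diag}(\theta^*)\big),\qquad \varepsilon=m^{-1/2}.$$

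The quantity $\max_j(F^{-1})_{jj}/\theta_j^{*2}$ lies between $1/(pm)$ and $1/m$.

The target is $L\theta^*$, where $L$ is a $k\times p$ matrix of rank $k$. For $G\in\{H,F\}$, put

$$W_G=(L\hat\theta-L\theta^*)^T\big(LG(\hat\theta)^{-1}L^T\big)^{-1}(L\hat\theta-L\theta^*),\qquad P_G(c)=P(W_G\le c).$$

Thus $P_G(c)$ is the true coverage of the Wald region with critical value $c$. If $G(\hat\theta)$ is not positive definite, the region may be defined arbitrarily.

### B. Notation

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_2$ for the Frobenius norm, and $f_k$ for the $\chi^2_k$ density. By rescaling $\theta$ and transforming $y$, we assume in the proofs that $\theta^*=\mathbf 1$ and $\Sigma(\theta^*)=I$. Then $\sum_{j\ge1}V_j\preceq I$, so $B(v)=\sum_jv_jV_j$ satisfies

$$\|B(v)\|\le|v|_\infty,\qquad \|B(v)\|_2^2=2v^TFv\ge2m|v|^2. \tag{2}$$

Introduce coordinates $u=OF^{1/2}(\theta-\theta^*)$. The orthogonal matrix $O$ is chosen so that $L(\theta-\theta^*)$ is an invertible linear function of $u_J$, where $J=\{1,\dots,k\}$. Let $J'$ denote the remaining indices. The Wald statistics are unchanged, and

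$$\Sigma=I+\sum_au_aB_a,\qquad \tfrac12\operatorname{tr}(B_aB_b)=\delta_{ab},\qquad \Big\|\sum_au_aB_a\Big\|\le\varepsilon|u|.$$

With $q(A)=y^TAy-\operatorname{tr}A$, define

$$Z_a=\tfrac12q(B_a),\qquad \kappa_{abc}=\operatorname{tr}(B_aB_bB_c),$$

$$R_{ab}=\tfrac12(B_aB_b+B_bB_a)-\tfrac12\sum_c\kappa_{abc}B_c,$$

$$Y_{ab}=q(R_{ab}),\qquad \Gamma_{ab,cd}=\operatorname{cov}(Y_{ab},Y_{cd})=2\operatorname{tr}(R_{ab}R_{cd}).$$

At $u=0$ the score is $Z$, and the observed FIM is $\delta_{ab}+\sum_c\kappa_{abc}Z_c+Y_{ab}$. Since $\operatorname{tr}(R_{ab}B_c)=0$, the matrix $Y$ is the part of the observed FIM that is uncorrelated with the score. We have $\kappa_{abc}=O(\varepsilon)$, $\|R_{ab}\|_2=O(\varepsilon)$ and $\|R_{ab}\|=O(\varepsilon^2)$.

The three curvature terms are

$$\tau=E(\operatorname{tr}Y_{JJ})^2,\qquad \nu=E\big\|Y_{JJ}-k^{-1}(\operatorname{tr}Y_{JJ})I\big\|_2^2,\qquad \omega=E\|Y_{JJ'}\|_2^2.$$

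Each is nonnegative and $O(1/m)$.

Constants in Lemmas 2 and 3 and Theorem 1 are absolute. Elsewhere, constants depend only on $p$ and the critical value, as do the bounds on polynomial degrees and on orders of derivatives. The symbol $\mathcal P_r$ stands for a polynomial of bounded degree in standard Gaussian variables, with $L^2$ norm $O(\varepsilon^r)$. It is applied entrywise to vectors and matrices.

### C. Conditions

We assume throughout that:

- **A1.** $V_0,\dots,V_p$ are known and positive semidefinite.
- **A2.** Every $\theta_j^*$ is positive, $\Sigma(\theta^*)$ is nonsingular, and $m>0$.

The matrices need not commute, and $V_0$ may be singular or zero. We do not assume independence, stationarity, balance, compactness or a growth rate.

### D. Existing lemmas

**Lemma 1** ([17], [18]). Let $P,Q$ be polynomials of degree at most $d$ in a standard Gaussian vector $y$, and let $\mathcal L=\Delta-y\cdot\nabla$. For $r\ge2$,

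$$\|P\|_{L^r}\le(r-1)^{d/2}\|P\|_{L^2},\qquad \|\mathcal LP\|_{L^2}\le d\|P\|_{L^2},$$

$$2\nabla P\cdot\nabla Q=\mathcal L(PQ)-P\mathcal LQ-Q\mathcal LP.$$

If $f$ is smooth and grows polynomially together with its derivatives, and $A$ is symmetric, then

$$E[\nabla f\cdot\nabla P]=-E[f\,\mathcal LP],\qquad E[f\,q(A)]=E[(Ay)\cdot\nabla f]. \tag{3}$$

Also $Eq(A)^2\le2\|A\|_2^2$ for every square matrix $A$.

It follows that products, and inner products of gradients, of a $\mathcal P_r$ and a $\mathcal P_s$ are $\mathcal P_{r+s}$. Moreover, a $\mathcal P_r$ is bounded by $\varepsilon^r$ times a power of $\log m$ outside an event of probability $O(\varepsilon^4)$.

## III. Theoretical analysis

### A. Preliminary results

Let $\Lambda(\theta)=e^{\ell(\theta)-\ell(\theta^*)}$ and $h(\theta)=-\log E\Lambda(\theta)^{1/2}$. If $b_i$ are the eigenvalues of $B(\theta-\mathbf 1)$, then

$$h(\theta)=\sum_i\zeta(b_i),\qquad \zeta(b)=\tfrac12\log(1+b/2)-\tfrac14\log(1+b).$$

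**Lemma 2.** Let $m\ge1$, $T\ge1$ and $\Theta_T=\{\theta\in\Theta:h(\theta)\le T\}$.

(a) $\Theta_T$ is compact, and $\|B(\theta-\mathbf 1)\|_2\le16\sqrt T\,e^{2T/m}$ on $\Theta_T$.

(b) $\Theta_T$ can be partitioned into at most $(CpT^{5/2})^pe^{2pT/m}$ cells such that any $\theta,\theta'$ in the same cell satisfy

$$\big\|\Sigma(\theta)^{-1/2}B(\theta'-\theta)\Sigma(\theta)^{-1/2}\big\|_2\le\frac1{4\sqrt p}. \tag{4}$$

*Proof.* The function

$$\frac{\zeta(b)}{b^2}=\int_0^1\frac{s\,ds}{4(1+sb)(2+sb)}$$

decreases on $(-1,\infty)$. Take $\theta\in\Theta_T$ other than $\mathbf 1$, and put $M=|\theta-\mathbf 1|_\infty$. By (2),

$$T\ge\frac{\zeta(M)}{M^2}\|B(\theta-\mathbf 1)\|_2^2\ge2m\zeta(M).$$

Since $\zeta(M)\ge\frac14\log(1+M)-\frac12\log2$, we get $1+M\le4e^{2T/m}$. Since $\zeta(M)/M^2\ge1/(16(1+M)^2)$, the bound in (a) follows.

Every eigenvalue of $\Sigma(\theta)$ is at least $\delta=e^{-4T}/4$, because $\zeta(b)\ge-\frac14\log(1+b)-\frac12\log2$. This completes the proof of compactness. At most $34T$ eigenvalues are below $1/2$, because $\zeta(-1/2)>1/34$.

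Put $\eta=1/(136\sqrt{pT})$ and intersect two partitions.

- The first splits the Frobenius ball in (a), within the $p$-dimensional span of the $V_j$, into sets of diameter at most $\eta$. It needs at most $(C\sqrt p\,Te^{2T/m})^p$ sets.
- The second records the integers $\lfloor\eta^{-1}\log(\theta_j+\delta)\rfloor$. Each logarithm ranges over an interval of length at most $9T$, so this needs at most $(C\sqrt p\,T^{3/2})^p$ sets.

The product of these counts is the stated bound.

For $\theta,\theta'$ in one cell, $v=\theta'-\theta$ satisfies $|v_j|\le2\eta(\theta_j+\delta)$. By A1,

$$\pm B(v)\preceq2\eta(\Sigma(\theta)+\delta I)\preceq4\eta\,\Sigma(\theta).$$

Hence the matrix $A$ in (4) has $\|A\|\le4\eta$. Let $\Pi$ project onto the eigenvectors of $\Sigma(\theta)$ with eigenvalue below $1/2$. The first partition controls $A$ off the range of $\Pi$, and the rank of $\Pi$ controls the rest:

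$$\|A\|_2^2\le\|(I-\Pi)A(I-\Pi)\|_2^2+2\|\Pi A\|_2^2\le4\eta^2+2\cdot34T\cdot16\eta^2\le34^2T\eta^2.$$

This is (4). ∎

**Lemma 3.** If $\mathcal C$ is a subset of one cell and $\theta\in\mathcal C$, then

$$P\Big(\sup_{\mathcal C}\Lambda\ge1\Big)\le4p\,e^{-2h(\theta)/3}.$$

*Proof.* Let $w=\Sigma(\theta)^{-1/2}y$. For $\theta'\in\mathcal C$, let $A$ be the matrix in (4). We have $(I+A)^{-1}\succeq I-A$ and $\log\det(I+A)\ge\operatorname{tr}A-\|A\|_2^2$. Therefore

$$2\{\ell(\theta')-\ell(\theta)\}\le w^TAw-\operatorname{tr}A+\tfrac1{16}.$$

The right side is affine in $A$. By (4), $A$ lies in the convex hull of the $2p$ matrices $\pm A_a/4$, where the $A_a$ form a Frobenius-orthonormal basis of the span of the matrices $\Sigma(\theta)^{-1/2}V_j\Sigma(\theta)^{-1/2}$.

Under $P_\theta$ the vector $w$ is standard normal. If $\|A\|_2=1/4$, then $E_\theta\exp(w^TAw-\operatorname{tr}A)\le e^{2\|A\|_2^2}=e^{1/8}$. So $R=\sup_{\mathcal C}\Lambda/\Lambda(\theta)$ satisfies $E_\theta R^2\le2pe^{3/16}\le3p$.

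If $\Lambda(\theta)<e^{-a}$ and $\Lambda(\theta)R\ge1$, then $1\le e^{-a}\Lambda(\theta)R^2$. Consequently,

$$P\Big(\sup_{\mathcal C}\Lambda\ge1\Big)\le P(\Lambda(\theta)\ge e^{-a})+e^{-a}E_\theta R^2\le e^{a/2-h(\theta)}+3pe^{-a}.$$

Take $a=2h(\theta)/3$. ∎

The next two lemmas allow Taylor expansion of smoothed indicators. They are used for $\varepsilon\le1$. A *base function* is a smooth $\varphi:\mathbb R^p\to\mathbb R$ with $|\partial^\alpha\varphi|\le C_\alpha\varepsilon^{-3|\alpha|}$ for all $\alpha$, including $\alpha=0$. A *test function* is a sum of a bounded number of terms $P(x)\partial^\alpha\varphi(x)$, where $\varphi$ is a base function and $P$ is a polynomial with bounded coefficients.

**Lemma 4.** Suppose $X_1,\dots,X_p$ are $\mathcal P_0$ and $\nabla X_a\cdot\nabla X_b=\lambda\delta_{ab}+\mathcal P_1$ for a constant $\lambda\in[1,2]$. For every test function $g$ and polynomial $W$ of bounded degree,

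$$|E\,g(X)W|\le C\|W\|_{L^2}.$$

*Proof.* Absorb the polynomial factor of $g$ into $W$. For any derivative $f$ of the base function,

$$\lambda\,\partial_af(X)=\nabla(f(X))\cdot\nabla X_a-\sum_b\partial_bf(X)(\nabla X_b\cdot\nabla X_a-\lambda\delta_{ab}).$$

Multiply by $W$ and take expectations. By (3), the first term becomes $-E[f(X)(W\mathcal LX_a+\nabla W\cdot\nabla X_a)]$. This lowers the order of the derivative at bounded cost. The other terms keep the order and gain a factor $\varepsilon$.

Starting from $\partial^\alpha\varphi$, repeat this at most $4|\alpha|$ times. Each resulting term has either no derivative or a factor $\varepsilon^{3|\alpha|}$, so each is $O(\|W\|_{L^2})$. ∎

Because $\nabla Z_a\cdot\nabla Z_b=2\delta_{ab}+q(B_aB_b)$, Lemma 4 applies to every $X=Z+\mathcal P_1$. For $D=\mathcal P_r$ with $r\ge1$, we may therefore expand $E\,g(X+D)W$ in powers of $D$. Stopping before the power $j$ leaves a remainder $O(\varepsilon^{rj}\|W\|_{L^2})$.

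**Lemma 5.** Let $g$ be a test function and $\xi\sim N(0,I_p)$. Then:

(a) $Eg(Z)=Eg(\xi)+\frac16\sum\kappa_{abc}E\partial_{abc}g(\xi)+O(\varepsilon^2)=Eg(\xi)+O(\varepsilon)$.

(b) $Eg(Z)q(A)=O(\varepsilon\|A\|_2)$ if $A$ is symmetric and $\operatorname{tr}(AB_c)=0$ for all $c$.

(c) $Eg(Z)Y_{ab}=\frac12\sum_{c,d}\Gamma_{ab,cd}E\partial_{cd}g(\xi)+O(\varepsilon^3)$.

(d) $Eg(Z)Y_{ab}Y_{cd}=\Gamma_{ab,cd}Eg(\xi)+O(\varepsilon^3)$.

*Proof.* Take $\xi$ independent of $y$, and put $X_t=\sqrt t\,Z+\sqrt{1-t}\,\xi$. Lemma 4 applies with $\lambda=1+t$. Gaussian integration by parts, used twice, gives

$$\frac d{dt}Eg(X_t)=\frac14\sum_{a,b}E\,\partial_{ab}g(X_t)q(B_aB_b)=\frac{\sqrt t}4\sum_{a,b,c}E\,\partial_{abc}g(X_t)(\kappa_{abc}+\mathcal P_2).$$

Thus $Eg(X_t)=Eg(\xi)+O(\varepsilon)$ for every test function. Apply this to $\partial_{abc}g$ and integrate to obtain (a).

For the other parts, (3) gives

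$$E\,g(Z)Wq(A)=\sum_cE\,\partial_cg(Z)W\,y^TAB_cy+E\,g(Z)(Ay)\cdot\nabla W. \tag{5}$$

Under the hypothesis of (b), $y^TAB_cy=q(AB_c)$ has $L^2$ norm $O(\varepsilon\|A\|_2)$. Taking $W=1$ proves (b).

For (c), take $A=R_{ab}$ and $W=1$. Apply (5) again to the symmetric part $A_c$ of $R_{ab}B_c$. Since $\|A_c\|_2=O(\varepsilon^2)$,

$$y^TA_cB_dy=\operatorname{tr}(R_{ab}R_{cd})+\mathcal P_3.$$

Now use (a).

For (d), take $A=R_{ab}$ and $W=Y_{cd}$. The sum in (5) is $O(\varepsilon^3)$, and $(R_{ab}y)\cdot\nabla Y_{cd}=\Gamma_{ab,cd}+\mathcal P_3$. Use (a) once more. ∎

### B. Main results

**Theorem 1.** There is an absolute constant $C_0$ with the following property. Under A1, A2 and $m\ge24p$, a global maximizer exists almost surely. For every $T\ge C_0p\log(2p)$, with probability at least $1-e^{-T/3}$, all $\theta\in\Theta$ with $\ell(\theta)\ge\ell(\theta^*)$ satisfy

$$(\theta-\theta^*)^TF(\theta-\theta^*)\le128\,T\,e^{4T/m}. \tag{6}$$

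*Proof.* Consider the shell $T'-1\le h\le T'$, where $T'\ge T+1$. By Lemmas 2 and 3, the probability that $\Lambda\ge1$ somewhere on it is at most

$$(CpT'^{5/2})^p\,e^{T'/12}\cdot4p\,e^{-2(T'-1)/3}.$$

This is at most $e^{-T'/2}$ if $C_0$ is large enough. Sum over $T'=T+1,T+2,\dots$. With probability at least $1-e^{-T/3}$, we then have $\Lambda<1$ outside $\Theta_T$. Lemma 2(a) and (2) give (6).

On this event, the maximum of $\ell$ over the compact set $\Theta_T$ is global. Letting $T\to\infty$ proves almost sure existence. ∎

**Corollary 1.** Fix $p$ and consider any sequence of models satisfying A1 and A2. Let $K=\prod_j[\theta_j^*/2,\,3\theta_j^*/2]$. The following are equivalent:

(i) $m\to\infty$.

(ii) Some estimators $\tilde\theta$ satisfy $\max_j|\tilde\theta_j/\theta_j-1|\to0$ in $P_\theta$-probability, uniformly over $\theta\in K$.

(iii) The global MLE has the property in (ii).

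*Proof.* For $\theta\in K$ we have $\Sigma(\theta)\preceq\frac32\Sigma(\theta^*)$, so $F(\theta)\succeq\frac49F$. The value of $m$ at $\theta$ is therefore at least $m/9$. Theorem 1 shows that (i) implies (iii), and (iii) implies (ii).

Let $v$ be a unit eigenvector of $F$ for the eigenvalue $m$. Then $\theta'=\mathbf 1+v/2$ belongs to $K$, and $|\theta'-\mathbf 1|_\infty\ge1/(2\sqrt p)$. Since $\|B(v/2)\|\le1/2$ and $\|B(v/2)\|_2^2=m/2$,

$$h(\theta')\le2m\,\zeta(-1/2)\le m/16.$$

The two error probabilities of any test of $\mathbf 1$ against $\theta'$ sum to at least $\frac12e^{-2h(\theta')}\ge\frac12e^{-m/8}$. Under (ii), this sum tends to zero for some tests. Hence (i) holds. ∎

**Theorem 2.** Assume A1, A2 and $m\ge48p$. Let $L$ have rank $k$ and let $c>0$. With constants depending only on $p$ and $c$:

(a) $F^{1/2}\operatorname{cov}(\hat\theta)F^{1/2}=I+O(1/m)$. Also $F^{1/2}(\hat\theta-\theta^*)$ converges in law to $N(0,I)$ along any sequence with $p$ fixed and $m\to\infty$.

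(b) Both $P_H(c)$ and $P_F(c)$ equal $P(\chi_k^2\le c)+O(1/m)$.

(c) The two coverages satisfy

$$P_H(c)-P_F(c)=\frac{cf_k(c)}k\left[\omega+\frac{c-k+2}{4k}\,\tau+\frac{c+k+2}{2(k+2)}\,\nu\right]+O(m^{-3/2}). \tag{7}$$

The bracket is nonnegative for $c\ge k-2$. This includes every level of at least 50%, since the median of $\chi_k^2$ exceeds $k-2$. The strict inequality $P_H>P_F$ eventually holds along any sequence in which the bracket is positive and of larger order than $m^{-3/2}$.

*Proof.* Let $\hat u$ be the MLE in the coordinates $u$. Integrating the tail bound in Theorem 1 gives $E|\hat u|^4\le C$. All the bounds are then immediate for bounded $m$, so we assume that $m$ is large.

**Step 1: expansion of the MLE.** Let $\mathcal G$ be the event that $|\hat u|\le\log m$ and $\big||B_ay|^2-2\big|\le1/2$ for all $a$. Theorem 1 with $T=6\log m$, together with Lemma 1, gives $P(\mathcal G^c)=O(\varepsilon^4)$. On $\mathcal G$ the MLE is interior, so the score $S(u)=\nabla\ell(u)$ vanishes at $\hat u$.

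A derivative of $\ell$ of order $r\ge2$ is a linear combination of terms

$$\operatorname{tr}(\Sigma^{-1}B_{a_1}\cdots\Sigma^{-1}B_{a_r}),\qquad y^T\Sigma^{-1}B_{a_1}\Sigma^{-1}\cdots B_{a_r}\Sigma^{-1}y.$$

On $\mathcal G$ and for $|u|\le\log m$, we have $\|\Sigma^{-1}\|\le2$ and

$$|B_a\Sigma^{-1}y|\le|B_ay|+2\varepsilon\sum_b|u_b|\,|B_by|\le C.$$

These derivatives are therefore $O(\varepsilon^{r-2})$ uniformly on that ball. At $u=0$, their means are $O(\varepsilon^{r-2})$ and their centered parts are $\mathcal P_{r-1}$. Derivatives of $F(u)$ of order $r$ are $O(\varepsilon^r)$.

Expand $S(\hat u)=0$ through the fifth derivative of $\ell$, and substitute the resulting equation into itself repeatedly. Each substitution gains a factor $\varepsilon$, up to powers of $\log m$. This gives a polynomial approximation to $\hat u$ with error $O(\varepsilon^4\log^Cm)$, outside an event of probability $O(\varepsilon^4)$. Taylor's theorem gives the same accuracy for $H(\hat u)$, $F(\hat u)$ and smooth functions of them near $I$. We write $\doteq$ for equality up to such an error.

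Direct differentiation gives $E\partial_{abc}\ell(0)=2\kappa_{abc}$. The first terms of the score equation are therefore

$$0\doteq Z_a-\hat u_a-\sum_bY_{ab}\hat u_b-\sum_{b,c}\kappa_{abc}\hat u_b(Z_c-\hat u_c)+\mathcal P_2.$$

Hence

$$\hat u\doteq Z-YZ+\mathcal P_2. \tag{8}$$

We have $EY_{ab}Z_b=0$ and $EZ_aY_{bc}Z_c=2\operatorname{tr}(R_{bc}B_aB_c)=O(\varepsilon^2)$. The fourth-moment bound controls the exceptional event. Thus $E\hat u=O(\varepsilon^2)$ and $\operatorname{cov}(\hat u)=I+O(\varepsilon^2)$. Together with Lemma 5(a), this proves (a).

**Step 2: expansion of the two FIMs.** Define

$$\Psi_{ab}(u)=H_{ab}(u)-F_{ab}(u)-\sum_c\kappa_{abc}S_c(u).$$

Then $\Psi(0)=Y$, and $\Psi(\hat u)=H(\hat u)-F(\hat u)$ on $\mathcal G$.

Fix $a,b$ and omit them from the notation. Since $\Psi(u)$ is quadratic in $y$ and the covariance is affine in the parameter, $E_v\Psi(u)$ is affine in $v$. It vanishes at $v=u$. Differentiating this identity once and twice at zero gives

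$$E\partial_d\Psi(0)=-E[Z_dY]=0,\qquad E\partial_{de}\Psi(0)=-\alpha_{de}-\alpha_{ed},$$

where $\alpha_{de}=E[Z_e\partial_d\Psi(0)]$.

By Step 1, $\partial_d\Psi(0)$ is $\mathcal P_2$. The centered second derivatives and the third derivatives of $\Psi$ at zero are $\mathcal P_3$. Taylor expansion yields

$$\Psi(\hat u)\doteq Y+\sum_dZ_d\Big(\partial_d\Psi(0)-\sum_e\alpha_{de}Z_e\Big)+\mathcal P_3. \tag{9}$$

Each bracket equals $q(A)$ for a symmetric $A$ with $\operatorname{tr}(AB_c)=0$ for all $c$ and $\|A\|_2=O(\varepsilon^2)$. Call a bounded linear combination of terms $Z_dq(A)$ of this kind *null*. By Lemma 5(b), a null term times a test function of $Z$ has expectation $O(\varepsilon^3)$.

Put $G_F=(F(\hat u)^{-1})_{JJ}$ and $G_H=(H(\hat u)^{-1})_{JJ}$. Define

$$U=G_F^{-1/2}\hat u_J,\qquad I+M=G_F^{1/2}G_H^{-1}G_F^{1/2},\qquad U'=(I+M)^{1/2}U.$$

Then $W_F=|U|^2$ and $W_H=|U'|^2$. Since $F_{ab}(\hat u)\doteq\delta_{ab}-\sum_c\kappa_{abc}Z_c+\mathcal P_2$, equation (8) gives

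$$U\doteq\tilde U=Z_J-(YZ)_J+Q(Z)+\mathcal P_2. \tag{10}$$

Here $Q$ is a vector of quadratic forms with deterministic $O(\varepsilon)$ coefficients.

Now expand the inverses using (9). Products of $F(\hat u)-I$ with $Y$ are null up to $\mathcal P_3$. Therefore

$$M\doteq Y_{JJ}-Y_{JJ'}Y_{J'J}+\text{null}+\mathcal P_3.$$

It follows that $U'\doteq\tilde U+D$, where

$$D=\tfrac12Y_{JJ}\tilde U+\big(-\tfrac12Y_{JJ'}Y_{J'J}-\tfrac18Y_{JJ}^2+\text{null}\big)Z_J+\mathcal P_3. \tag{11}$$

When applying Lemma 4 to these $k$-vectors, we append the coordinates $Z_{J'}$.

**Step 3: smoothing.** Choose radial, nonincreasing base functions $\varphi_-$ and $\varphi_+$ of $x\in\mathbb R^k$. The first falls from 1 to 0 as $|x|$ crosses $[\sqrt c-2\varepsilon^3,\sqrt c-\varepsilon^3]$. The second does so on $[\sqrt c+\varepsilon^3,\sqrt c+2\varepsilon^3]$. Up to $O(\varepsilon^4)$, $P_F(c)$ lies between $E\varphi_-(\tilde U)$ and $E\varphi_+(\tilde U)$.

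Let $\chi(r)=\varepsilon^{-3}\int_0^r(\varphi_+-\varphi_-)$, with the integral taken along a ray. The components of the vector field $\chi(|x|)x/|x|$ are base functions. Its divergence is at least $\varepsilon^{-3}(\varphi_+-\varphi_-)$. Lemma 4 therefore gives $E(\varphi_+-\varphi_-)(\tilde U)=O(\varepsilon^3)$.

The same argument applies to $\tilde U+D$. With $\varphi=\varphi_+$,

$$P_F(c)=E\varphi(\tilde U)+O(\varepsilon^3),\qquad P_H(c)=E\varphi(\tilde U+D)+O(\varepsilon^3).$$

By (10) and Lemma 5(a,b),

$$E\varphi(\tilde U)=E\varphi(\xi)+\tfrac16\sum\kappa_{abc}E\partial_{abc}\varphi(\xi)+E\,\nabla\varphi(\xi)\cdot Q(\xi)+O(\varepsilon^2).$$

The two middle terms vanish because $\varphi$ is even. This proves (b) for $F$. The statement for $H$ will follow from (c).

**Step 4: the difference.** In this step, indices $a,b,c,d$ range over $J$ unless stated otherwise. Let $g$ be a test function of the first $k$ coordinates. Taylor expansion, (10) and Lemma 5(b,c,d) give

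$$\begin{aligned}Eg(\tilde U)Y_{ab}&=\tfrac12\sum_{c,d}\Gamma_{ab,cd}E\partial_{cd}g(\xi)-\sum_{c}\sum_{d\le p}\Gamma_{ab,cd}E[\xi_d\partial_cg(\xi)]+O(\varepsilon^3)\\&=-\tfrac12\sum_{c,d}\Gamma_{ab,cd}E[g(\xi)(\xi_c\xi_d-\delta_{cd})]+O(\varepsilon^3).\end{aligned}\tag{12}$$

Expand $E\varphi(\tilde U+D)$ to second order in $D$, and put $g_{ab}(x)=x_b\partial_a\varphi(x)$. Apply (12) to the first term of (11). In all terms of size $\varepsilon^2$, replace $\tilde U$ by $Z_J$ and use Lemma 5(b,d). Up to $O(\varepsilon^3)$, the difference $P_H-P_F$ is

$$\begin{aligned}&-\tfrac14\sum\Gamma_{ab,cd}E[g_{ab}(\xi)(\xi_c\xi_d-\delta_{cd})]-\tfrac12\sum_{a,b}\sum_{e\in J'}\Gamma_{ae,eb}Eg_{ab}(\xi)\\&-\tfrac18\sum\Gamma_{ac,cb}Eg_{ab}(\xi)+\tfrac18\sum\Gamma_{ab,cd}E[\xi_b\xi_d\partial_{ac}\varphi(\xi)].\end{aligned}\tag{13}$$

Write $\varphi(x)=\rho(|x|^2)$. Then $g_{ab}=2\rho'x_ax_b$ and $\partial_{ac}\varphi=2\rho'\delta_{ac}+4\rho''x_ax_c$. The third term of (13) cancels the $\rho'$ part of the fourth.

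On the sphere $|x|^2=r$, the average of $\sum\Gamma_{ab,cd}x_ax_bx_cx_d$ is $r^2K$, where

$$K=\frac{\tau+2(\nu+\tau/k)}{k(k+2)}=\frac\tau{k^2}+\frac{2\nu}{k(k+2)}.$$

So (13) equals

$$\int\rho'(r)\Big(-\frac{r^2K}2+\frac{r\tau}{2k}-\frac{r\omega}k\Big)f_k(r)\,dr+\frac K2\int\rho''(r)\,r^2f_k(r)\,dr.$$

Integrating by parts with $(r^2f_k)'=rf_k\,(k+2-r)/2$ gives

$$-\int\rho'(r)\,rf_k(r)\Big[\frac\omega k+\frac{K(r+k+2)}4-\frac\tau{2k}\Big]dr.$$

The function $-\rho'$ is a probability density supported within $O(\varepsilon^3)$ of the critical value. Evaluating the rest of the integrand there and substituting for $K$ proves (7). ∎

Higher coverage need not mean coverage closer to the nominal level. With one variance component we can decide this too.

**Theorem 3.** Assume A1, A2, $p=1$ and $m\ge48$. Let $a_i$ be the eigenvalues of $\Sigma(\theta^*)^{-1}V_1$, and put

$$\sigma_r=\sum_ia_i^r,\qquad s^2=\frac{8\sigma_3^2}{\sigma_2^3},\qquad \gamma^2=\frac{8(\sigma_2\sigma_4-\sigma_3^2)}{\sigma_2^3}\ge0.$$

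For $z=\Phi^{-1}(1-\alpha/2)$,

$$P_F(z^2)=1-\alpha-z\Phi'(z)\Big[\frac{(z^2-1)(8z^2-3)}{72}s^2+\frac{7z^2+5}8\gamma^2\Big]+O(m^{-3/2}),$$

$$P_H(z^2)=1-\alpha-z\Phi'(z)\Big[\frac{(z^2-1)(8z^2-3)}{72}s^2+\frac{5z^2+3}8\gamma^2\Big]+O(m^{-3/2}).$$

For $z\ge1$ both brackets are nonnegative. The bracket for $H$ is strictly smaller unless all nonzero $a_i$ are equal.

*Proof.* Write $A=B_1$, $s=\operatorname{tr}A^3$ and $t=\operatorname{tr}A^4$. Then $\gamma^2=2t-s^2=\tau$.

On $\mathcal G$ and for $|u|\le\log m$, the score is decreasing and $u\sqrt{F(u)}$ is increasing. For $x=\pm z$, let $u_x$ solve $u\sqrt{F(u)}=x$. Then

$$P\big(\hat u\sqrt{F(\hat u)}\le x\big)=P(S(u_x)\le0)+O(\varepsilon^4).$$

The score is $S(u)=\frac12q(A(I+uA)^{-2})-uF(u)$. For bounded $u$, up to $O(\varepsilon^3)$,

$$F(u)=1-su+\tfrac32tu^2,\qquad \operatorname{var}S(u)=1-2su+5tu^2.$$

To the same accuracy, the standardized threshold at $u_x$ and the standardized cumulants are

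$$w=x+\tfrac12sx^2+\big(\tfrac98s^2-\tfrac74t\big)x^3,\qquad \kappa_3=s+(3s^2-6t)x,\qquad \kappa_4=3t.$$

The standardized score has the form $\frac12\sum b_i(g_i^2-1)$, with independent standard normal $g_i$, $\sum b_i^2=2$ and $|b_i|\le\delta=C\varepsilon$. Its $r$th cumulant is $\frac12(r-1)!\sum b_i^r$. Its characteristic function at $\lambda$ has modulus

$$\prod_i(1+b_i^2\lambda^2)^{-1/4}\le(1+\delta^2\lambda^2)^{-1/(2\delta^2)}.$$

Fourier inversion as in [19, Ch. XVI] therefore gives, with uniform remainder $O(\varepsilon^3)$,

$$P(S(u_x)\le0)=\Phi(w)-\Phi'(w)\Big[\frac{\kappa_3}6(w^2-1)+\frac{\kappa_4}{24}(w^3-3w)+\frac{\kappa_3^2}{72}(w^5-10w^3+15w)\Big].$$

Subtracting the values at $x=z$ and $x=-z$ gives

$$P_F(z^2)-(1-\alpha)=z\Phi'(z)\Big[\frac{-4z^4+37z^2+21}{36}s^2-\frac{7z^2+5}4t\Big]+O(\varepsilon^3).$$

Substitute $t=(s^2+\gamma^2)/2$ to obtain the first formula. By (7), $P_H-P_F=z\Phi'(z)(z^2+1)\gamma^2/4+O(\varepsilon^3)$, which gives the second. The last assertion is the equality case of the Cauchy–Schwarz inequality. ∎

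The same bounds control inference on the mean. The conditioning argument below is due to Kackar and Harville [20].

**Corollary 2.** Let $y\sim N(X\beta,\Sigma(\theta^*))$, with $\Sigma(\theta^*)$ nonsingular and $X$ of full column rank. Suppose the restricted model satisfies A1, A2 and $m\ge48p$. Let $\hat\beta$ be the generalized least squares estimate at the global REML estimate $\hat\theta$. For every $a\ne0$, the interval

$$a^T\hat\beta\pm z\sqrt{a^T(X^T\Sigma(\hat\theta)^{-1}X)^{-1}a}$$

has coverage $1-\alpha+O(1/m)$, uniformly in $X$ and $a$.

*Proof.* Whiten the full model. Split its error into independent parts $y_1,y_2$ along the columns of $X$ and their complement. Write $\Sigma(\hat\theta)=I+B$ in these blocks. As in (2), $\|B\|\le\varepsilon|\hat u|$.

After scaling, there is a fixed unit vector $b$ such that the estimation error is $b^Ty_1-d$ and its estimated variance is $v$, where

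$$d=b^TB_{12}(I+B_{22})^{-1}y_2,\qquad v=1+b^TB_{11}b-b^TB_{12}(I+B_{22})^{-1}B_{21}b.$$

Both depend only on $y_2$. On $\mathcal G$, the conditional coverage given $y_2$ is

$$1-\alpha+z\Phi'(z)(v-1)+O(d^2+(v-1)^2).$$

The term $b^TB_{12}y_2$ is a sum of the $\hat u_a$ times centered normal variables of variance at most $\varepsilon^2$. On $\mathcal G$, the rest of $d$ is $O(\varepsilon|\hat u|^2)$, since $|B_{22}y_2|\le C|\hat u|$. Now use $E|\hat u|^4\le C$, $E\hat u=O(\varepsilon^2)$ and $P(\mathcal G^c)=O(\varepsilon^4)$. ∎

## IV. Examples

The following evaluations are analytic.

### A. Signal-plus-noise problem

*1) Scalar data.* Let $y_i\sim N(\mu,\theta+q_i)$ independently, with known $q_i\ge0$. If $\mu$ is known, then $a_i=1/(\theta^*+q_i)$. Under REML the eigenvalues interlace these numbers, so each $\sigma_r$ changes by at most $\theta^{*-r}$.

The design in [1] has $q_i=0.1\,(i\bmod10)$. Then $m$ has order $n$, and $s^2$ and $\gamma^2$ have order $1/n$. By Theorem 3, for all large $n$ the 95% REML intervals satisfy

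$$P_F<P_H<0.95.$$

The observed FIM is thus the more accurate choice in true coverage. This does not contradict the theorem of [1], whose criterion is different.

If $\mu$ is known and all $q_i=0$, then $\gamma=0$ and $s^2=4/m$. So the order $1/m$ in Theorem 2 cannot be improved. For $n=50$ the expansion gives coverage 0.930, in agreement with the value from the $\chi_{50}^2$ distribution.

*2) Four-dimensional data.* In the second design of [1], observation $i$ has covariance $\operatorname{diag}(\theta)+\sqrt i\,UU^T$, with $U$ invertible. Put $A=(UU^T)^{-1}$. For known mean,

$$F/\log n\to\tfrac12A\circ A,$$

where $\circ$ is the entrywise product. The limit is positive definite by the Schur product theorem. Removing the four mean parameters lowers $m$ by at most 4. Hence $F/n\to0$, yet $m$ has order $\log n$, and both Wald regions have coverage error $O(1/\log n)$.

### B. State-space model

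Consider

$$x_t=A_tx_{t-1}+w_t,\qquad y_t=C_tx_t+v_t.$$

Suppose the system matrices and the Gaussian law of $x_0$ are known. Let the noises be centered, Gaussian and independent, with covariances of the form (1). Unknown diagonal covariances are one example.

After subtracting its known mean, the stacked observation vector satisfies (1). Theorems 1 and 2 apply under A2 and their stated lower bounds on $m$. The constants do not involve the horizon, the state dimension or the stability of the system.

### C. Limits of the model class

Theorem 1 fails for the unrestricted likelihood with unknown mean. In the scalar example, take $q_1=0$ and $q_i=1$ for $i\ge2$. Then $m$ has order $n$, but the likelihood is unbounded along $\mu=y_1$, $\theta\downarrow0$.

It also fails for an unstructured matrix component. Let $y_1\sim N(0,\Omega)$ and $y_i\sim N(0,\Omega+I)$ for $i\ge2$, independently in $\mathbb R^2$. The likelihood is unbounded along $\Omega=y_1y_1^T+\delta I$, $\delta\downarrow0$. Having finitely many nonnegative components is what makes the logarithmic grid in Lemma 2 available.

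## V. Conclusions and future work

In Gaussian variance-component models with a fixed number of positive components, small relative standard errors at the true parameter suffice for valid Wald inference from the global MLE or REML estimate. The coverage error is at most of the order of their largest square, whatever the design. At levels of at least 50%, the observed FIM covers at least as often as the expected FIM to second order. With one component and $z\ge1$, it is also at least as accurate to that order.

For $p>1$ we have proved the ordering of the coverages, but not which is closer to the nominal level. We have not treated zero true components, non-Gaussian errors, or the Gaussian mixture example of [1]. It also remains to find how fast $p$ may grow with $m$ in Theorem 2.

## References

[1] S. Jiang, "Relative performance of Fisher information in interval estimation," arXiv:2107.04620, 2021.

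[2] B. Efron and D. V. Hinkley, "Assessing the accuracy of the maximum likelihood estimator: Observed versus expected Fisher information," *Biometrika*, vol. 65, 1978.

[3] B. G. Lindsay and B. Li, "On second-order optimality of the observed Fisher information," *Ann. Statist.*, vol. 25, 1997.

[4] X. Cao, "Relative performance of expected and observed Fisher information in covariance estimation for maximum likelihood estimates," arXiv:1305.1056, 2013.

[5] J. J. Miller, "Asymptotic properties of maximum likelihood estimates in the mixed model of the analysis of variance," *Ann. Statist.*, vol. 5, 1977.

[6] J. Jiang, "REML estimation: Asymptotic behavior and related topics," *Ann. Statist.*, vol. 24, 1996.

[7] J. Jiang, "Wald consistency and the method of sieves in REML estimation," *Ann. Statist.*, vol. 25, 1997.

[8] L. H. Dicker and M. A. Erdogdu, "Flexible results for quadratic forms with applications to variance components estimation," *Ann. Statist.*, vol. 45, 2017.

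[9] K. O. Ekvall and M. Bottai, "Uniform inference in linear mixed models," arXiv:2507.19633, 2025.

[10] M. Shedden and K. O. Ekvall, "Score-based confidence intervals for variance-covariance parameters in linear mixed models," arXiv:2610.04181, 2026.

[11] B. Efron, "Defining the curvature of a statistical problem (with applications to second order efficiency)," *Ann. Statist.*, vol. 3, 1975.

[12] S. Amari, *Differential-Geometrical Methods in Statistics*. Springer, 1985.

[13] T. Hayakawa and M. L. Puri, "Asymptotic expansions of the distributions of some test statistics," *Ann. Inst. Statist. Math.*, vol. 37, 1985.

[14] M. Taniguchi, *Higher Order Asymptotic Theory for Time Series Analysis*. Springer, 1991.

[15] W. H. Wong and X. Shen, "Probability inequalities for likelihood ratios and convergence rates of sieve MLEs," *Ann. Statist.*, vol. 23, 1995.

[16] S. Watanabe, "Analysis of Wiener functionals (Malliavin calculus) and its applications to heat kernels," *Ann. Probab.*, vol. 15, 1987.

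[17] I. Nourdin and G. Peccati, *Normal Approximations with Malliavin Calculus*. Cambridge University Press, 2012.

[18] S. Janson, *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

[19] W. Feller, *An Introduction to Probability Theory and Its Applications*, vol. II, 2nd ed. Wiley, 1971.

[20] R. N. Kackar and D. A. Harville, "Approximations for standard errors of estimators of fixed and random effects in mixed linear models," *J. Amer. Statist. Assoc.*, vol. 79, 1984.
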